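\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}

\title{A short proof of the geodesic formula for subspace updates under rank-one modifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X=UW\in\R^{n\times p}$, where $U$ has $p$ orthonormal columns and $W$ is invertible, and let $X_{new}=X+ab^T$ with $a\notin\ran(X)$ and $b\neq0$. A theorem of Zimmermann gives an orthonormal basis of $\ran(X_{new})$ as an explicit rank-one correction of $U$, reached along a geodesic of the Grassmann manifold. We prove this theorem in a few lines by computing modulo $\ran(X_{new})$. After this reduction, the matrix curve that represents the geodesic is a fixed matrix times a linear combination of $\cos t$ and $\sin t$, and the update formula marks a zero of that scalar function. The earlier arguments compare two orthogonal projectors, or change coordinates and reorthogonalize a column. Neither is needed here, and the only result quoted in the proof is the standard formula for Grassmann geodesics.
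\end{abstract}

\section{Introduction}
Classical methods for updating a QR-decomposition \cite{DGKS} or a singular value decomposition \cite{Brand,BN} after a rank-one change refactorize a small auxiliary matrix. Zimmermann \cite{Z17,Z21} showed that a closed formula is available if one asks only for an orthonormal basis of the new range, and that this formula describes a step along a Grassmann geodesic.

The contribution of this note is a simpler proof of that result, \cite[Theorem 4.5]{Z17}. The theorem and its notation are Zimmermann's.

\subsection{Main result: The update formula by substitution}
Throughout, we assume
\begin{equation}\label{eq:setting}
\begin{gathered}
X=UW,\qquad U\in\R^{n\times p},\quad U^TU=I,\qquad W\in\R^{p\times p}\text{ invertible},\\
X_{new}=X+ab^T,\qquad a\in\R^n\setminus\ran(X),\qquad b\in\R^p\setminus\{0\}.
\end{gathered}
\end{equation}
With $\|\cdot\|$ the Euclidean norm, put
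\begin{equation}\label{eq:data}
\begin{aligned}
\tilde q&=a-UU^Ta, & q&=\tilde q/\|\tilde q\|,\\
\tilde w&=-W^{-T}b, & w&=\tilde w/\|\tilde w\|,\\
\omega&=(1-a^TU\tilde w)/\|\tilde q\|,\qquad & g&=(\tilde w^T,\omega)^T,\\
\alpha&=|\omega|/\|g\|-1, & \beta&=-\sign(\omega)\,\|\tilde w\|/\|g\|,
\end{aligned}
\end{equation}
where $\sign(0)$ may be taken as either $1$ or $-1$. The update formula says that the columns of
\[
U_{new}=U+(\alpha Uw+\beta q)w^T
\]
are an orthonormal basis of $\ran(X_{new})$.

The idea of our proof is to treat $X_{new}$ as zero. Solving $UW+ab^T=0$ for $U$ gives $a\tilde w^T$. Substituting this into the definition of $q$ gives $\omega a$. Substituting both into $U_{new}$ gives $0$. Sections \ref{sec:mod} and \ref{sec:main} make this precise.

\subsection{The cases $a\in\ran(X)$, $b=0$ and $\omega=0$}
The conditions on $a$ and $b$ in \eqref{eq:setting} are exactly those under which $q$ and $w$ are defined, so they do not restrict the original theorem. The case $\omega=0$ does occur, for instance for $U=e_1\in\R^2$, $W=b=1$ and $a=e_2-e_1$. The convention $\sign(0)=0$ would then produce the rank-deficient matrix $U(I-ww^T)$. With $\sign(0)=\pm1$, the proof below covers this case without separate treatment.

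\subsection{Notation and preliminaries}
We write $St(n,p)$ for the set of real $n\times p$ matrices with orthonormal columns, $Gr(n,p)$ for the Grassmann manifold of $p$-dimensional subspaces of $\R^n$, and $[U]=\ran(U)$ for $U\in St(n,p)$. Tangent vectors at $[U]$ are represented by the matrices $\Delta\in\R^{n\times p}$ with $U^T\Delta=0$, and the metric is $\operatorname{tr}(\Delta^T\tilde\Delta)$.

If a tangent vector has the thin singular value decomposition $\Delta=\Phi S\Psi^T$, with $S$ and $\Psi$ of size $p\times p$, then the geodesic from $[U]$ with velocity $\Delta$ is
\[
t\mapsto[U\Psi\cos(tS)\Psi^T+\Phi\sin(tS)\Psi^T],
\]
see \cite[Theorem 2.3]{EAS}. We need only the familiar rank-one case, as used in \cite{BNR,Z17}. For any unit vectors $q\in\R^n$ and $w\in\R^p$ with $U^Tq=0$, the tangent vector $qw^T$ has $S=\operatorname{diag}(1,0,\dots,0)$, and its geodesic is $t\mapsto[U(t)]$ with
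\begin{equation}\label{eq:geo}
U(t)=U+\bigl((\cos t-1)\,Uw+\sin t\;q\bigr)w^T\in St(n,p).
\end{equation}
The columns are indeed orthonormal, because
\[
U(t)^TU(t)=I+\bigl(2(\cos t-1)+(\cos t-1)^2+\sin^2t\bigr)ww^T=I.
\]
These facts do not involve $X_{new}$.

The distance $\dist([U],[\tilde U])$ is the Euclidean norm of the vector of principal angles. These angles are the arccosines of the singular values of $U^T\tilde U$, see \cite[\S4.3]{EAS}.

\section{Problem statement and review of the known proofs}\label{sec:review}
\paragraph{Objective.} We must show that $U_{new}$ lies on the curve \eqref{eq:geo} and that its range is $\ran(X_{new})$. The second assertion is the substance of the theorem.

\subsection*{Review: comparison of projectors}
The proof of \cite[Theorem 4.5]{Z17} depends on a lemma from \cite{ZPW}. One factors $X_{new}=(U,q)K$ with $K\in\R^{(p+1)\times p}$, completes an orthonormal basis of $\ran(K)$ to one of $\R^{p+1}$, and solves $K^Tg=0$ for the missing direction. This yields the orthogonal projector onto $\ran(X_{new})$. That projector and $U(t)U(t)^T$ are then expanded. Matching their coefficients gives equations for $\sin^2t$ and $\sin t\cos t$, which are shown to have a common solution.

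\subsection*{Review: change of coordinates and Gram--Schmidt}
The simplest earlier argument known to us is that of \cite[\S3]{Z17}. It is written for $W=I$, and extends to \eqref{eq:setting} through $X_{new}W^{-1}=U-a\tilde w^T$. One completes $-w$ to an orthogonal matrix $Z$, so that $X_{new}W^{-1}Z$ and $UZ$ differ only in their first column. One computes the projector onto the other $p-1$ columns, orthogonalizes the first column against them, computes its norm, normalizes it, and transforms back with $Z^T$. The outcome is
\[
U+\left(\Bigl(\frac{\omega}{\|g\|}-1\Bigr)Uw-\frac{\|\tilde w\|}{\|g\|}\,q\right)w^T,
\]
which has the form \eqref{eq:geo}. It equals $U_{new}$ for $\omega>0$. For $\omega<0$, the normalized column has to be negated to obtain $U_{new}$.

\medskip
Both arguments first construct an orthogonal description of $\ran(X_{new})$, either its projector or an orthonormal basis. This work can be omitted. The columns of $U(t)$ are orthonormal for every $t$, so it is enough to find a $t$ at which they \emph{belong} to $\ran(X_{new})$, and membership is a linear condition.

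\section{An elementary reduction}\label{sec:mod}
To test membership in a subspace, we discard all terms that are known to lie in it.

\begin{definition}
For two matrices or vectors $A,B$ of the same size and with $n$ rows, write $A\equiv B$ if $A-B=X_{new}C$ for some $C$.
\end{definition}

This is an equivalence relation, and congruences may be added, scaled, and multiplied by a matrix from the right. We never multiply them by a matrix from the left. The statement $A\equiv0$ means $\ran(A)\subset\ran(X_{new})$.

\section{General rank-one subspace adaptation}\label{sec:main}

\begin{theorem}[Zimmermann]\label{thm:main}
Assume \eqref{eq:setting} and use the quantities \eqref{eq:data}, with $\sign(0)=\pm1$. Then
\[
U_{new}=U+(\alpha Uw+\beta q)w^T
\]
satisfies $U_{new}\in St(n,p)$ and $[U_{new}]=\ran(X_{new})\in Gr(n,p)$. Moreover, $\Delta=qw^T$ is a tangent vector of rank one at $[U]$, and the geodesic from $[U]$ with velocity $\Delta$ passes through $\ran(X_{new})$.
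\end{theorem}

\begin{proof}
Since $q$ and $w$ are unit vectors and $U^Tq=0$, the matrix $\Delta$ is a rank-one tangent vector with geodesic \eqref{eq:geo}. From $UW+ab^T\equiv0$ we obtain, in turn,
\begin{align}
U&\equiv-ab^TW^{-1}=a\tilde w^T=\|\tilde w\|\,aw^T,\label{eq:U}\\
q=\frac{a-U(U^Ta)}{\|\tilde q\|}&\equiv\frac{a-a\tilde w^TU^Ta}{\|\tilde q\|}=\omega a,\label{eq:q}\\
U(t)&\equiv\bigl(\|\tilde w\|\cos t+\omega\sin t\bigr)\,aw^T,\label{eq:Ut}
\end{align}
where the third line is \eqref{eq:geo} with the first two inserted. The pair
\[
(1+\alpha,\ \beta)=\frac{\sign(\omega)}{\|g\|}\,(\omega,\ -\|\tilde w\|)
\]
is a unit vector, so it equals $(\cos t^*,\sin t^*)$ for some $t^*$. Hence $U_{new}=U(t^*)\in St(n,p)$, and \eqref{eq:Ut} gives $U_{new}\equiv0$. Thus the $p$ orthonormal columns of $U_{new}$ lie in $\ran(X_{new})$. This space has dimension at most $p$, so they span it.
\end{proof}

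The rest of this section recovers the two consequences drawn in \cite{Z17}, under the hypotheses of Theorem \ref{thm:main}.

\subsection*{Subspace distance}
\begin{corollary}
We have $\dist(\ran(X),\ran(X_{new}))=\arccos(|\omega|/\|g\|)$.
\end{corollary}
\begin{proof}
The symmetric matrix $U^TU_{new}=I+\alpha ww^T$ is the identity on $w^\perp$ and has the eigenvalue $1+\alpha=|\omega|/\|g\|\geq0$ on $w$. So one principal angle is $\arccos(|\omega|/\|g\|)$ and the others vanish.
\end{proof}

\subsection*{Recovering $X_{new}$}
\begin{corollary}
We have $X_{new}=U_{new}W_{new}$, where
\begin{align}
W_{new}&=W+(U^Ta+\gamma w)\,b^T,\qquad
\gamma=\|\tilde q\|\Bigl(\beta-\frac{\alpha\omega}{\|\tilde w\|}\Bigr),\label{eq:W}\\
W_{new}^{-1}&=W^{-1}\Bigl(I+\Bigl(\alpha w-\frac{\beta}{\|\tilde q\|}U^Ta\Bigr)w^T\Bigr).\label{eq:Winv}
\end{align}
\end{corollary}
\begin{proof}
By Theorem \ref{thm:main}, the factorization holds with
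\[
W_{new}=U_{new}^TX_{new}=U^TX_{new}+w\,(\alpha\,w^TU^TX_{new}+\beta\,q^TX_{new}).
\]
Here $U^TX_{new}=W+U^Tab^T$ and $q^TX_{new}=\|\tilde q\|\,b^T$, while
\[
\tilde w^TU^TX_{new}=-b^T+(\tilde w^TU^Ta)\,b^T=-\omega\|\tilde q\|\,b^T.
\]
This gives \eqref{eq:W}. For \eqref{eq:Winv}, restore the terms that were discarded in \eqref{eq:U} and \eqref{eq:q}:
\[
U=a\tilde w^T+X_{new}W^{-1},\qquad
q=\omega a-X_{new}W^{-1}\frac{U^Ta}{\|\tilde q\|}.
\]
Insert these equalities into the definition of $U_{new}$. The multiples of $aw^T$ cancel as before, which leaves $U_{new}=X_{new}C$ with $C$ the right-hand side of \eqref{eq:Winv}. Multiplying this equality by $U_{new}^T$ gives $I=W_{new}C$.
\end{proof}

As $q^Ta=\|\tilde q\|$, formula \eqref{eq:W} agrees with \cite[(4.11)]{Z17}.

\section{Relation to existing work}
\paragraph{The projector lemma.}
The vector $g$ comes from \cite{ZPW}, see \cite[Lemma 4.4]{Z17}. There it holds the coordinates of a normal to $\ran(X_{new})$ inside $\ran(U,q)$. Our congruences \eqref{eq:U} and \eqref{eq:q} combine to $(U,q)\equiv ag^T$, which describes the same vector through the quotient space instead of the orthogonal complement. In this form it arises by substitution, without using $U^TU=I$, and it can be inserted directly into the geodesic. The rank of $X_{new}$ need not be known beforehand.

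\paragraph{The Sherman--Morrison formula.}
Computing modulo a subspace is standard linear algebra, and the substitution in \eqref{eq:q} resembles the elimination behind the Sherman--Morrison formula \cite{Hager}. In fact, $\|\tilde q\|\,\omega=1+b^TW^{-1}U^Ta$ is the Sherman--Morrison denominator for the matrix $W+U^Tab^T$. We never divide by it, which is why $\omega=0$ is not an exceptional case.

\paragraph{Grassmannian subspace tracking.}
Rank-one geodesic steps are the basis of the GROUSE algorithm \cite{BNR}. For suitable step sizes, Balzano and Wright \cite{BW} identify a GROUSE step with a modified incremental SVD step, by solving an auxiliary eigenvalue problem. Balzano \cite{Balzano} identifies it with a step of Oja's algorithm. These equivalences concern updates whose two vectors are both determined by one observation and the current basis. In Theorem \ref{thm:main}, $a$ and $b$ are subject only to \eqref{eq:setting}. We have not compared our argument with the full texts of \cite{Balzano} and of the journal version \cite{Z21}. The review in Section \ref{sec:review} refers to \cite{Z17}.

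\end{document}
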